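# Closed-form Filtering for Diffusions: PSD Models Are Exponentially Smaller than Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed-form filter replaces the Bayes recursion by a finite linear recursion that keeps the density non-negative. The classical choice propagates a vector of non-negative weights. Filters based on PSD Models propagate a positive semi-definite matrix instead. We prove that this change gives an exponential gain for every analytic elliptic diffusion on the torus, observed at a high rate through a non-constant analytic sensor. We construct a PSD filter of order $O(\log^d(1/\varepsilon))$ that computes the filtering distribution and the likelihood of the data to accuracy $\varepsilon$. The filtering error is bounded uniformly in time, and the order does not depend on the sampling rate. For the same model, every mixture filter needs a number of components polynomial in $1/\varepsilon$. Even mixtures that vary with time need $\exp(c\sqrt{\log(1/\varepsilon)})$ components.

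## 1 Introduction

In a Hidden Markov Model with transition kernel $Q$ and likelihood $G$, the law of the current state given the observations $Y_1,\dots,Y_n$ is obtained by normalizing

$$p_n(x)=G(x,Y_n)\int Q(u,x)\,p_{n-1}(u)\,du. \tag{1}$$

This recursion is linear and preserves positivity. An approximation with both properties returns a valid density and a valid likelihood on every data sequence.

The usual way to keep both is to propagate non-negative weights. This is done by finite-state filters (Wonham, 1965), Markov chain approximations (Kushner, 1977) and quantization filters (Pagès and Pham, 2005). Spectral methods exploit smoothness very well, but do not preserve positivity (Lototsky et al., 1997; Huang et al., 2026).

PSD Models (Marteau-Ferey et al., 2020; Rudi and Ciliberto, 2021) are non-negative functions that depend linearly on a positive semi-definite matrix. Cantelobre et al. (2024) used them for filtering. They fit PSD Models to $Q$ and $G$, and bound the error uniformly in time when $Q$ is a fixed, smooth, mixing kernel.

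Their work leaves open whether a matrix does anything that weights cannot. For a fixed smooth kernel, a quadrature rule with positive weights already turns (1) into a high-order method. The question becomes sharp when a continuous motion is observed at a high rate. Then $Q$ approaches the identity, and its mixing and smoothness constants degenerate.

### Approach & Contributions

We do not approximate $Q$. Many matrices represent the same density, and we use this freedom to design an evolution of the matrix itself. The density follows the diffusion, while the matrix is pushed towards low frequencies, where truncation is harmless.

1. **A PSD filter of polylogarithmic order.** For analytic models, order $O(\log^d(1/\varepsilon))$ gives error $\varepsilon$ at all times and all sampling rates. For $C^\infty$ models, order $\varepsilon^{-o(1)}$ suffices (Theorem 1).
2. **A barrier for mixtures.** For every such model with a non-constant sensor, sampled fast enough, a mixture filter needs $\varepsilon^{-\Omega(1)}$ components (Theorem 2).
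3. **Continuous observation and moving mixtures.** Both results hold in continuous time, where no Markov chain approximation can converge faster than $N^{-12}$ in its number $N$ of states (Theorem 3). A superpolynomial gap remains against time-varying mixtures (Theorem 4).

Several ingredients come from quantum theory. Our matrix equations have the form studied by Lindblad (1976) and Belavkin (1992). Diffusion generators are known to lift to that form (Fagnola, 1999), and friction terms of that form appear in models of quantum rotors (Stickler et al., 2018). Giannakis (2019) and Freeman et al. (2023) already use density matrices to preserve positivity in data assimilation. Raj et al. (2023) fit PSD Models to Fokker–Planck equations over a finite horizon. Our additions are a friction that is exact on a finite Fourier space and the time-uniform rate that it yields.

Separations between non-negative and quantum models are known for specially chosen processes and distributions (Garner et al., 2017; Glasser et al., 2019; Elliott et al., 2020). Sundar and Elliott (2026) study quantum compression of Hidden Markov Models. Our lower bound is in the spirit of the order barrier of Godunov (1959), but it assumes no grid and sees the scheme only through noisy observations. To our knowledge, no separation was known for the filter of a general diffusion.

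Section 2 recalls PSD Models and Section 3 builds their dynamics. Section 4 gives the filter and the main theorems, Section 5 outlines the proofs, and Section 6 contains the extensions. Complete proofs are in the appendices.

**Notation.** $E=(\mathbb R/2\pi\mathbb Z)^d$ carries the uniform probability measure, and $\hat g(n)$ are the Fourier coefficients of $g$. The norm $\|\cdot\|_{TV}$ is the $L^1$ norm of densities. Positive constants $c,C$ may change from line to line and depend only on the model.

## 2 PSD Models

We use Fourier features, as in Woodworth et al. (2022). Let $I_K=\{-K,\dots,K\}^d$ and $M=(2K+1)^d$.

**Definition 1.** A PSD Model of order $M$ is a function

$$f_A(x)=\sum_{k,k'\in I_K}A_{kk'}\,e^{i(k-k')\cdot x},$$

where $A$ is Hermitian and positive semi-definite. We use the same notation for any Hermitian $A$.

We identify $\psi\in\mathbb C^{I_K}$ with the polynomial $\sum_k\psi_ke^{ik\cdot x}$. Then $f_{\psi\psi^*}=|\psi|^2$, so PSD Models are non-negative. Moreover $\int f_A=\operatorname{Tr}A$.

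### 2.1 Operations on PSD Models

Two linear operations preserve positive semi-definiteness. The first is $A\mapsto GAG^*$. For the second, write

$$\mathcal D_J(A)=JAJ^*-\tfrac12(J^*JA+AJ^*J).$$

If $R^*=-R$ and $\mathcal L=-[R,\cdot]+\sum_J\mathcal D_J$, then $e^{t\mathcal L}$ preserves positive semi-definiteness and the trace for all $t\ge0$ (Lindblad, 1976).

## 3 Representing transitions and observations with PSD Models

**Assumption 1 (Smooth elliptic model).** The state $(X_t)$ is a diffusion on $E$ with generator $L=b\cdot\nabla+\frac12\operatorname{Tr}(a\nabla^2)$ and initial density $p_0>0$. The sensor is $h:E\to\mathbb R^m$. The functions $a,b,h,p_0$ are $C^\infty$, and $a(x)$ is positive definite for all $x$.

We call the model *analytic* if these four functions are real analytic.

Fix $\kappa>0$ with $a\succeq3\kappa I$. Let $v_1,\dots,v_d$ be the columns of $(a-2\kappa I)^{1/2}$, and let $v_0=b-\frac12\sum_j(v_j\cdot\nabla)v_j$. Then

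$$L^*p=\kappa\sum_i\partial_i^2p-\operatorname{div}(v_0p)+\frac12\sum_{j=1}^d\operatorname{div}\big(v_j\operatorname{div}(v_jp)\big). \tag{2}$$

### 3.1 An exact heat flow with friction

Let $D_j=-i\partial_j$ and define

$$J_{j,\pm}=\sqrt\kappa\;e^{\pm ix_j}(K\mp D_j).$$

**Proposition 1.** These operators preserve $\mathbb C^{I_K}$. The map $\mathcal H=\sum_{j,\pm}\mathcal D_{J_{j,\pm}}$ satisfies $f_{\mathcal HA}=\kappa\sum_j\partial_j^2f_A$.

*Proof.* The operator $J_{j,\pm}$ moves frequency $k$ to $k\pm e_j$ with coefficient $\sqrt\kappa(K\mp k_j)$. This coefficient vanishes when the move would leave $I_K$. For $A=\psi\psi^*$, the function represented by $\mathcal D_{J_{j,\pm}}A$ is

$$\kappa|(K\mp D_j)\psi|^2-\kappa\operatorname{Re}\bar\psi(K\mp D_j)^2\psi=\kappa|\partial_j\psi|^2+\kappa\operatorname{Re}\bar\psi\,\partial_j^2\psi=\tfrac\kappa2\,\partial_j^2|\psi|^2.$$

The general case follows by linearity. ∎

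The density sees neither the constant $K$ nor the phases $e^{\pm ix_j}$, but the matrix does. Under $\mathcal H$, its diagonal follows the Bernoulli–Laplace urn, in which $k_j$ jumps by $\pm1$ at rate $\kappa(K\mp k_j)^2$. The mean drift $-4\kappa Kk_j$ pulls strongly towards zero.

### 3.2 The remaining terms

Let $\chi:\mathbb R^d\to[0,1]$ be Lipschitz, equal to $1$ on $[-\frac12,\frac12]^d$ and to $0$ outside $[-1,1]^d$. Put $\chi_k=\chi(k/K)$ and

$$(R_j)_{kk'}=\tfrac i2\,\chi_k\chi_{k'}\,(k+k')\cdot\hat v_j(k-k'),\qquad (B_l)_{kk'}=\tfrac12\,\chi_k\chi_{k'}\,\hat h_l(k-k').$$

The skew-Hermitian matrix $R_j$ is a truncation of $S_j=v_j\cdot\nabla+\frac12\operatorname{div}v_j$. The Hermitian matrix $B_l$ is a truncation of multiplication by $h_l/2$. Set

$$\mathcal L=\mathcal H-[R_0,\cdot]+\sum_{j=1}^d\mathcal D_{R_j}.$$

Let $\psi_0$ be the normalized projection of $\sqrt{p_0}$ on $\mathbb C^{I_K}$. If the model is not analytic, we first replace $v_j$, $h$ and $\sqrt{p_0}$ in these definitions by their Fourier sums over $|n|_1\le\sqrt K$.

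## 4 PSD Models for filtering

### 4.1 Setting

For a sampling step $\Delta\in\{1,\frac12,\frac14,\dots\}$, we observe

$$Y_n=\Delta\,h(X_{n\Delta})+\sqrt\Delta\,V_n,$$

where the $V_n$ are independent standard Gaussian vectors, independent of $X$. This is recursion (1) with $Q=e^{\Delta L}$ and $G(x,y)=\ell(h(x),y)$, where

$$\ell(H,y)=\exp(H\cdot y-\Delta|H|^2/2).$$

The filter is $\pi_n=p_n/\int p_n$. The *evidence* $Z=\int p_{1/\Delta}$ is the likelihood of the observations in one unit of time, relative to the pure-noise law $\mathbb P_0$.

**Definition 2.** An approximation $(\hat\pi_n,\hat Z)$ is *$\varepsilon$-accurate* if

$$\sup_{n\ge0}\mathbb E\|\pi_n-\hat\pi_n\|_{TV}\le\varepsilon\qquad\text{and}\qquad\mathbb E_0|Z-\hat Z|\le\varepsilon.$$

### 4.2 PSD filter

> **Algorithm 1: PSD filter with friction**
>
> Set $A_0=\psi_0\psi_0^*$. For $n=1,2,\dots$:
> 1. Predict: $A\leftarrow e^{\Delta\mathcal L}A_{n-1}$.
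> 2. For $l=1,\dots,m$, correct: $A\leftarrow G_lAG_l$, where $G_l=\exp(Y_n^lB_l-\Delta B_l^2)$.
> 3. Set $A_n=A$ and return $\hat\pi_n=f_{A_n}/\operatorname{Tr}A_n$.
>
> The estimated evidence is $\hat Z=\operatorname{Tr}A_{1/\Delta}$.

By Section 2.1, $\hat\pi_n$ is a probability density for every data sequence. Once $e^{\Delta\mathcal L}$ and the eigenvectors of the $B_l$ are precomputed, a step costs $O(M^4)$ operations.

### 4.3 Accuracy of the PSD filter

**Theorem 1.** Under Assumption 1, Algorithm 1 is $\varepsilon_K$-accurate for every $\Delta$, where $\varepsilon_K$ does not depend on $\Delta$ and is $O(K^{-p})$ for every $p$. If the model is analytic, then

$$\varepsilon_K\le Ce^{-cK}.$$

For analytic models, accuracy $\varepsilon$ therefore needs order $M=O(\log^d(1/\varepsilon))$. Memory and cost per observation are polylogarithmic in $1/\varepsilon$, whatever the horizon and the sampling rate.

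### 4.4 A barrier for mixture filters

**Definition 3.** A *mixture filter of size $N$* is a recursion on $w_n\in[0,\infty)^N$ of the form

$$w_n=P(Y_n)\,w_{n-1},\qquad P(y)_{ij}=\int\ell(H,y)\,P_{ij}(dH),\qquad\hat Z=\varphi^\top w_{1/\Delta}.$$

Here the $P_{ij}$ are arbitrary finite positive measures on $\mathbb R^m$, and $\varphi\in[0,\infty)^N$. The rule producing $\hat\pi_n$ is unrestricted. The filter is *conservative* if $w_0$ is a probability vector, $\varphi=\mathbf 1$, and $\sum_iP_{ij}(\mathbb R^m)=1$ for all $j$.

This covers the exact filter of every finite-state chain observed in the same noise. With one extra coordinate for the total mass, it also covers (1) with $Q$ replaced by any sum of $N$ non-negative product kernels. The states need not correspond to points of $E$, and all parameters may be tuned to the model, to $\Delta$ and to $\varepsilon$.

**Theorem 2.** Under Assumption 1, suppose that $h$ is not constant. There are $c,\varepsilon_0>0$ such that, for $\Delta^4\le\varepsilon\le\varepsilon_0$, every mixture filter with $\mathbb E_0|Z-\hat Z|\le\varepsilon$ has size

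$$N\ge c\,\varepsilon^{-1/24}.$$

If the filter is conservative, then $N\ge c\,\varepsilon^{-1/12}$.

So for every analytic model with a non-constant sensor, sampled fast enough, matching the PSD filter of order $M$ takes a mixture of size at least $c\exp(cM^{1/d})$.

We do not claim that the exponents are sharp. The theorem does not cover signed schemes, or non-linear ones such as particle filters with resampling.

## 5 Sketch of the proofs of Theorems 1 and 2

Without the cutoff $\chi$, Algorithm 1 would be exact. Its error is therefore governed by the mass of $A_n$ at high frequencies. Drift and observations keep creating such mass, and the friction removes it. A Lyapunov inequality shows that it stays exponentially small at all times. This bounds the error made in any time window, and the exact filter forgets the errors made earlier.

### 5.1 Sketch of the proof of Theorem 2

Non-negative weights define a Markov process with $N$ states that emits a signal $H_t$. If the evidence is accurate, averages of $H$ over consecutive blocks of length $\tau\approx\varepsilon^{1/4}$ have diffusive increments, with fourth moment $O(\tau^2)$. The Markov property forces these averages to stay near a set of at most $N^2$ values. Travelling a distance of order one through so few values requires large jumps, which contradicts the fourth-moment bound.

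## 6 Extension: continuous observation and time-varying mixtures

### 6.1 Continuous observation

We write $\Delta=0$ for the model $dY_t=h(X_t)dt+dW_t$. Recursion (1) becomes the Zakai equation (Bain and Crisan, 2009), and the PSD filter becomes

$$dA=\mathcal LA\,dt+\sum_l\big(\mathcal D_{B_l}A\,dt+(B_lA+AB_l)\,dY^l\big).$$

This equation preserves positive semi-definiteness (Barchielli and Gregoratti, 2009).

A mixture filter is now *any* linear equation $dw=\Lambda w\,dt+\sum_lH^lw\,dY^l$ that preserves $[0,\infty)^N$, with $\hat Z=\varphi^\top w_1$. Starting from a coordinate vector shows that each $H^l$ must be diagonal and that $\Lambda$ must be non-negative off the diagonal. The conservative ones are the Wonham filters of $N$-state chains.

**Theorem 3.** Theorems 1 and 2 hold for $\Delta=0$. In particular, if $h$ is not constant, the estimate $\tilde h_t$ of the signal produced by any $N$-state Wonham filter satisfies

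$$\Big(\mathbb E\int_0^1|\pi_t(h)-\tilde h_t|^2dt\Big)^{1/2}\ge c\,N^{-12}.$$

The appendices treat $\Delta=0$ together with $\Delta>0$. The last claim follows because, by Girsanov's theorem and Pinsker's inequality, its left side is at least $\mathbb E_0|Z-\hat Z|$.

### 6.2 Time-varying mixtures

Now let $P_{ij}$ depend on $n$. For $\Delta=0$, let $\Lambda$ and $H^l$ be bounded measurable functions of time. This includes moving grids, importance sampling along prescribed paths, and cubature trees whose recombination does not depend on the data.

**Theorem 4.** Under the hypotheses of Theorem 2, with $\Delta=0$ allowed, every time-varying mixture filter with $\mathbb E_0|Z-\hat Z|\le\varepsilon$ has size

$$N\ge\exp\big(c\sqrt{\log(1/\varepsilon)}\big).$$

## A Proof of Theorem 1

We may assume that $K$ is large. We choose $\theta\in[K^{-1/2},1/3]$ so that each component $g$ of the functions $v_j,h,\sqrt{p_0}$ used by the algorithm satisfies

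$$\sum_n(1+|n|_1)^2e^{\theta|n|_1}|\hat g(n)|\le\beta, \tag{3}$$

with $\beta$ independent of $K$.

- In the analytic case, any small fixed $\theta$ works, and $\beta$ need not change when $\theta$ is reduced. We set $\varrho=0$.
- In the smooth case, $\theta=K^{-1/2}$ works because of the truncation. We let $\varrho$ be the largest $C^2$ error of that truncation. It is $O(K^{-p})$ for every $p$.

In A.1–A.4, constants depend on $\beta$ but not on $\theta$, $K$ or $\Delta$. Put

$$\omega(k)=\frac{\theta|k|_2^2}{2K},\qquad\Omega=\operatorname{diag}(e^{\omega(k)}).$$

On $[-K,K]^d$ we have $|\omega(k)-\omega(k')|\le\theta|k-k'|_1$. Hence (3) gives $\|\Omega B_l\Omega^{-1}\|\le C$ and $\|\Omega\psi_0\|\le C$.

### A.1 The Lyapunov inequality

A dagger denotes the adjoint for the trace pairing.

**Lemma 1.** There are constants $C_0\ge1$ and $C_1$ such that, with $\lambda=C_0\theta^2K^2$ and $\Gamma=2e^{C_1\theta^2K}$,

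$$\mathcal L^\dagger(\Omega^2)\preceq\lambda(\Gamma I-\Omega^2).$$

*Proof.* **Friction.** The matrix $\Omega^{-1}\mathcal H^\dagger(\Omega^2)\Omega^{-1}$ is diagonal. Using $e^z-1\le z+z^2$ for $|z|\le1$, its entries satisfy

$$\kappa\sum_{j,\pm}(K\mp k_j)^2\big(e^{\theta(1\pm2k_j)/K}-1\big)\le-8\kappa\theta|k|_2^2+d\kappa(4\theta K+36\theta^2K^2).$$

**Other terms.** Let $R=R_j$ and $v=v_j$. Split $\Omega R\Omega^{-1}=R^++R^-$ into its Hermitian and skew-Hermitian parts. Their entries are $R_{kk'}\sinh(\omega(k)-\omega(k'))$ and $R_{kk'}\cosh(\omega(k)-\omega(k'))$. Expanding gives

$$\Omega^{-1}[R,\Omega^2]\Omega^{-1}=-2R^+,\qquad\Omega^{-1}\mathcal D_R^\dagger(\Omega^2)\Omega^{-1}=2(R^+)^2+[R^+,R^-].$$

Extend these matrices by zero to $\ell^2(\mathbb Z^d)$. Write $R^\pm=\sum_nT_n\operatorname{diag}(r_n^\pm)$, where $T_n$ is the shift by $n$ and $r_n^\pm(k)=R^\pm_{k+n,k}$. Let $\gamma_n=e^{\theta|n|_1}|\hat v(n)|$.

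The formula for $r_n^\pm(k)$ defines a continuous function of $k\in\mathbb R^d$. It vanishes unless both $k$ and $k+n$ lie in $[-K,K]^d$. Bounding it and its gradient on that set gives

$$|r_n^\pm|\le CK\gamma_n,\qquad|r_n^+|\le C\theta K|n|_1\gamma_n,\qquad\operatorname{Lip}(r_n^\pm)\le C(1+|n|_1)\gamma_n.$$

By (3), $\|R^+\|\le C\theta K$. The commutator of $T_n\operatorname{diag}(r_n^+)$ and $T_{n'}\operatorname{diag}(r_{n'}^-)$ is $T_{n+n'}$ times the diagonal matrix with entries

$$\big(r_n^+(k+n')-r_n^+(k)\big)r_{n'}^-(k)-\big(r_{n'}^-(k+n)-r_{n'}^-(k)\big)r_n^+(k).$$

These are at most $CK(1+|n|_1)(1+|n'|_1)\gamma_n\gamma_{n'}$ in modulus. Summing gives $\|[R^+,R^-]\|\le CK$.

**Conclusion.** Since $K\le\theta^2K^2$, for a suitable $C_0$ we have

$$\Omega^{-1}\mathcal L^\dagger(\Omega^2)\Omega^{-1}\preceq\operatorname{diag}(\lambda-8\kappa\theta|k|_2^2).$$

If $8\kappa\theta|k|_2^2\ge2\lambda$, the entry on the right is at most $-\lambda$. Otherwise it is at most $\lambda$, and $e^{2\omega(k)}\le e^{\lambda/(4\kappa K)}$. The claim follows with $C_1=C_0/(4\kappa)$. ∎

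### A.2 The truncation error

**Lemma 2.** There is $\delta=CK^C(e^{-\theta K/32}+\varrho)$ with the following properties. First, $\|f_{A_0}-p_0\|_\infty\le\delta$. Second, for every $A\succeq0$, each of

$$f_{\mathcal LA}-L^*f_A,\qquad f_{\mathcal D_{B_l}A},\qquad f_{B_lA+AB_l}-h_lf_A$$

has supremum norm at most $\delta\,(\operatorname{Tr}A)^{1/2}(\operatorname{Tr}A\Omega^2)^{1/2}$.

*Proof.* The first bound follows from (3). For the second, the spectral theorem and the Cauchy–Schwarz inequality reduce us to $A=\psi\psi^*$. Replacing the true coefficients in $L^*$ and $h$ by those used in the algorithm costs at most $CK^C\varrho\|\psi\|^2$.

Suppose that $R_j$ and $B_l$ are replaced by the untruncated operators $S_j$ and $h_l/2$. Then all three functions vanish. For the last two this is immediate. For the first, use Proposition 1, equation (2) and the identity

$$(S_j\psi)\bar\phi+\psi\,\overline{S_j\phi}=\operatorname{div}(v_j\psi\bar\phi).$$

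Applied twice, this identity gives $|S_j\psi|^2+\operatorname{Re}\bar\psi S_j^2\psi=\frac12\operatorname{div}(v_j\operatorname{div}(v_j|\psi|^2))$.

It remains to bound the effect of the cutoff. Every affected term is a product of two functions, each obtained by applying at most two operators to $\psi$. Expand such a function over the initial frequency $k$ and the successive shifts $n_1,n_2$. By (3), the absolute sum of the expansion is at most $CK^C\|\psi\|$.

The cutoff multiplies each summand by a number in $[0,1]$. This number is $1$ when $|k|_\infty\le K/4$ and $|n_1|_1,|n_2|_1\le K/8$. In every other summand, either $e^{\omega(k)}\ge e^{\theta K/32}$, or one of the shifts gains a factor $e^{-\theta K/8}$ in (3). So the cutoff changes the function by at most $CK^Ce^{-\theta K/32}\|\Omega\psi\|$. ∎

### A.3 A common equation and a moment bound

Let $\Delta>0$. We spread each step over $m+1$ consecutive phases of length $\Delta$, with indicator functions $\alpha_0(t),\dots,\alpha_m(t)$. Let $dy_t=u_tdt+dW_t$, with $u_t=h(X_{n\Delta})$ throughout step $n$. We realize $Y_n^l$ as the increment of $y^l$ during phase $l$ of step $n$. Consider

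$$dp=\alpha_0L^*p\,dt+\sum_l\alpha_lh_lp\,dy^l, \tag{4}$$

$$dA=\alpha_0\mathcal LA\,dt+\sum_l\alpha_l\big(\mathcal D_{B_l}A\,dt+(B_lA+AB_l)\,dy^l\big). \tag{5}$$

By Itô's formula, at the end of each step these equations reproduce (1) and Algorithm 1 exactly. For $\Delta=0$ we take all $\alpha_l\equiv1$ and $u_t=h(X_t)$. The law $\mathbb P_0$ corresponds to $u=0$. In all cases,

$$t-s\le(m+1)\Big(1+\int_s^t\alpha_0\Big). \tag{6}$$

Let $\rho=A/\operatorname{Tr}A$, $\mathcal V=\operatorname{Tr}\rho\,\Omega^2$ and $\mu_l=2\alpha_l\operatorname{Tr}\rho B_l$. The process $\mu$ is bounded, and $d\operatorname{Tr}A=(\operatorname{Tr}A)\,\mu\cdot dy$.

**Lemma 3.** Fix $U>0$. For $K$ large enough and every adapted drift with $|u|\le U$, we have $\sup_t\mathbb E\mathcal V_t\le C_U\Gamma$.

*Proof.* Let $g_l=\alpha_l\operatorname{Tr}\rho(B_l\Omega^2+\Omega^2B_l)-\mu_l\mathcal V$. Itô's formula gives

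$$d\mathcal V=\operatorname{Tr}\rho\Big(\alpha_0\mathcal L^\dagger\Omega^2+\sum_l\alpha_l\mathcal D_{B_l}^\dagger\Omega^2\Big)dt+g\cdot(dy-\mu\,dt).$$

Since $\|\Omega B_l\Omega^{-1}\|\le C$, both $|g|$ and the $\mathcal D_{B_l}^\dagger$ terms are at most $C\mathcal V$. Lemma 1 then gives

$$\tfrac d{dt}\mathbb E\mathcal V\le\lambda\alpha_0(\Gamma-\mathbb E\mathcal V)+C_U\mathbb E\mathcal V.$$

As $\lambda\ge K$, we may assume $\lambda\ge2C_U(m+1)$. Grönwall's lemma and (6) yield $\mathbb E\mathcal V_t\le e^{C_U(m+1)}(\mathcal V_0+2\Gamma)$. ∎

### A.4 Error within a window, and forgetting

**Lemma 4.** Let $q$ solve (4) from time $s$, with $q_s=f_{\rho_s}$. If $s=0$, we also allow $q_0=p_0$. Let $e_t=f_{A_t}/\operatorname{Tr}A_s-q_t$. For $s\le t\le s+T$,

$$(\mathbb E\|e_t\|_2^2)^{1/2}+\mathbb E\Big\|f_{\rho_t}-\frac{q_t}{\int q_t}\Big\|_{TV}\le Ce^{CT}\delta\sqrt\Gamma.$$

*Proof.* Let $\zeta_t=\operatorname{Tr}A_t/\operatorname{Tr}A_s$. By Lemma 2, $e$ solves (4) with additional drift and noise terms of norm at most $C\delta\zeta\sqrt{\mathcal V}$. Also $\|e_s\|_2\le\delta$. Integration by parts gives $\langle e,L^*e\rangle\le C\|e\|_2^2$. Therefore

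$$\tfrac d{dt}\mathbb E\|e\|_2^2\le C\,\mathbb E\|e\|_2^2+C\delta^2\,\mathbb E[\zeta^2\mathcal V].$$

Now $\zeta_t^2$ is at most $e^{CT}$ times the exponential martingale of $2\int_s^t\mu\cdot dW$. Under the corresponding change of measure, $y$ has drift $u+2\mu$ after time $s$, which is still bounded. Lemma 3 gives $\mathbb E[\zeta_t^2\mathcal V_t]\le Ce^{CT}\Gamma$, and Grönwall's lemma bounds the first term.

The total variation distance is at most $2\|e_t\|_2/\zeta_t$, and $\mathbb E\zeta_t^{-2}\le e^{CT}$. The Cauchy–Schwarz inequality bounds the second term. ∎

The next lemma follows the method of Atar and Zeitouni (1997). We include the proof because we need uniformity in $\Delta$.

**Lemma 5.** Let $q,q'$ solve (4) from time $s$, started from smooth probability densities that may depend on the past. At time $s+T$, their normalizations are at expected total variation distance at most $Ce^{-cT}$.

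*Proof.* Cut time into windows of length $m+1$. Call a window *good* if each $\int\alpha_l\,dW^l$, started at its left end, stays in $[-1,1]$. Given the past, this has probability at least some $c>0$.

Within a window, let $g_t=\sum_l\big(h_l\int\alpha_l\,dy^l-\frac12h_l^2\int\alpha_l\,dt\big)$. Then $\tilde q=e^{-g}q$ solves

$$\partial_t\tilde q=\alpha_0\,e^{-g}L^*(e^g\tilde q).$$

On a good window, $g_t$ is bounded in $C^2$ by a constant. In the clock $\int\alpha_0$, this is a uniformly parabolic equation with bounded coefficients, run for a time between $1$ and $m+1$.

The parabolic Harnack inequality (Krylov and Safonov, 1980) bounds $\sup\tilde q$ at half time by $C\inf\tilde q$ at the end. The maximum principle bounds $\sup\tilde q$ at the end by $C\sup\tilde q$ at half time. So $\sup q\le C\inf q$ at the end of the window, for every non-negative initial condition.

A good window thus maps the positive cone to a set of bounded diameter in Hilbert's projective metric. By Birkhoff (1957), it contracts that metric by a fixed factor $\vartheta<1$, and other windows do not expand it. Total variation is at most $2/\log3$ times that metric. After $n$ good windows the distance is therefore at most $C\vartheta^n$. Taking expectations finishes the proof. ∎

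### A.5 Putting everything together

Let $\delta'=\delta\sqrt\Gamma$. For $t\le T$, apply Lemma 4 with $s=0$ and $q_0=p_0$. For $t>T$, apply Lemmas 4 and 5 with $s=t-T$. At every time, the expected filtering error is at most

$$Ce^{CT}\delta'+Ce^{-cT}.$$

Taking $T$ to be a small multiple of $\log(1/\delta')$ bounds this by $C(\delta')^c$. Lemma 4 with $u=0$ and $s=0$ gives $\mathbb E_0|Z-\hat Z|\le C\delta'$.

In the analytic case, fix $\theta\le1/(32C_1)$. Then $\delta'\le CK^Ce^{-\theta K/64}$. In the smooth case, $\Gamma$ is bounded, so $\delta'\le CK^C(e^{-\sqrt K/32}+\varrho)$, which is $O(K^{-p})$ for every $p$. ∎

## B Proof of Theorems 2 and 4

### B.1 From weights to a hidden process

For $\Delta>0$, expand the matrix product defining $\hat Z$. Give a path of states and signal values the weight

$$w_0(\xi_0)\prod_nP_{\xi_{n\Delta},\,\xi_{(n-1)\Delta}}(dH_n)\;\varphi(\xi_1),$$

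and let $H_t=H_n$ on $((n-1)\Delta,n\Delta]$.

For $\Delta=0$, write $\Lambda$ as the transpose of a Markov generator plus a diagonal potential. The Feynman–Kac formula gives the analogous multiplicative weights, with $H_t^l=H^l_{\xi_t\xi_t}$.

The total weight is $\mathbb E_0\hat Z\in[1-\varepsilon,1+\varepsilon]$. After normalization we obtain a probability law under which past and future are independent given $\xi_t$. Moreover, $\hat Z/\mathbb E_0\hat Z$ is the likelihood of the signal $H$ observed in independent Gaussian noise. It is within $2\varepsilon$ of $Z$ in $L^1(\mathbb P_0)$.

From now on we keep one coordinate of the signal in which $h$ is not constant. Let $H_t^\circ$ be the true signal. It equals $h(X_{n\Delta})$ on step $n$, or $h(X_t)$ if $\Delta=0$.

Choose a dyadic $\tau\in[\varepsilon^{1/4},2\varepsilon^{1/4})$, so that $\tau\ge\Delta$. Split $[0,1]$ into blocks of length $\tau$. Let $\bar H_k$ be the average of $H$ on block $k$.

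Let $\eta$ be a real function that is constant on blocks. Adding the noise multiplies the characteristic functional of the signal at $\eta$ by $e^{-\|\eta\|_2^2/2}$. Hence

$$\big|\mathbb Ee^{i\langle\eta,H\rangle}-\mathbb Ee^{i\langle\eta,H^\circ\rangle}\big|\le2\varepsilon\,e^{\|\eta\|_2^2/2}. \tag{7}$$

Write $|x|_*=\min(|x|,1)$, which is subadditive. Let

$$g(x)=\int_0^1(1-\cos tx)\,dt,\qquad\text{so that}\qquad c|x|_*^2\le g(x)\le C|x|_*^2.$$

Both $g$ and $g^2$ are Fourier transforms of finite signed measures on $[-2,2]$. So, for $\|\eta\|_2\le2$, (7) shows that their expectations at $\langle\eta,H\rangle$ and at $\langle\eta,H^\circ\rangle$ differ by at most $C\varepsilon$.

**Lemma 6.** For $k\ne l$, we have $\mathbb E|\bar H_k-\bar H_l|_*^4\le C(|k-l|\tau)^2$.

*Proof.* Choose $\eta$ with $\langle\eta,H\rangle=\sqrt\tau(\bar H_k-\bar H_l)$. Then $\|\eta\|_2^2=2$. By the Burkholder–Davis–Gundy inequality, $\mathbb E\langle\eta,H^\circ\rangle^4\le C\tau^2(|k-l|\tau)^2$. Comparing the expectations of $g^2$ gives

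$$\mathbb E\min\big(\tau^2|\bar H_k-\bar H_l|^4,1\big)\le C\tau^2(|k-l|\tau)^2+C\varepsilon.$$

Divide by $\tau^2$ and use $\varepsilon\le\tau^4$. ∎

**Lemma 7.** For $k\ge2$, there are random variables $z_k$ with $\mathbb E|\bar H_k-z_k|_*^4\le C\tau^2$. They can be chosen as follows.

- (a) For a time-varying filter, each $z_k$ takes at most $N$ values.
- (b) For a time-invariant filter, all the $z_k$ lie in one set $S$ of at most $N^2$ points.
- (c) For a time-invariant conservative filter, $|S|\le N$.

*Proof.* Given $\xi_{(k-1)\tau}$, the averages $\bar H_{k-1}$ and $\bar H_k$ are independent. Let $z_k$ minimize

$$z\mapsto\mathbb E\big[|\bar H_k-z|_*^4\mid\xi_{(k-1)\tau}\big].$$

By conditional independence, $z_k$ does at least as well as $\bar H_{k-1}$. Lemma 6 now gives (a).

In case (c), the conditional law of $\bar H_k$ does not depend on $k$, so the same minimizers serve for all $k$.

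In case (b), condition on the pair $(\xi_{(k-1)\tau},\xi_{k\tau})$ instead. The two averages are still independent. The weights outside block $k$ cancel, so the conditional law of $\bar H_k$ again does not depend on $k$. ∎

### B.2 Proof of Theorem 2

There are $1/\tau$ blocks. Lemmas 6 and 7 therefore give

$$\mathbb E\sum_{k\ge2}|z_{k+1}-z_k|_*^4+\mathbb E\sum_{k\ge2}|\bar H_k-z_k|_*^4\le C\tau.$$

Erase the loops of the path $z_k,z_{k+1},\dots,z_l$. What remains joins $z_k$ to $z_l$ by fewer than $|S|$ of the original steps. By Hölder's inequality,

$$|z_k-z_l|_*^4\le|S|^3\sum_j|z_{j+1}-z_j|_*^4.$$

Let $O=\max_{k,l}|\bar H_k-\bar H_l|_*$. Using Lemma 6 once more for the first block, we get $\mathbb EO^4\le C|S|^3\tau$.

Now take $\eta=\mathbf 1_{[0,1/2]}-\mathbf 1_{(1/2,1]}$, so that $|\langle\eta,H\rangle|_*\le O$. Since the diffusion is elliptic, with positive probability it spends most of the two half-intervals near two points where $h$ differs. Thus $\mathbb Eg(\langle\eta,H^\circ\rangle)\ge c$ for $\Delta=0$, and by path continuity for all small $\Delta$. Consequently

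$$c-C\varepsilon\le\mathbb Eg(\langle\eta,H\rangle)\le C(\mathbb EO^4)^{1/2}\le C(|S|^3\tau)^{1/2}.$$

For small $\varepsilon$ this gives $|S|\ge c\tau^{-1/3}\ge c\varepsilon^{-1/12}$. Parts (b) and (c) of Lemma 7 give the two claims. ∎

### B.3 Proof of Theorem 4

We will fix a small constant $\gamma$, then a large integer $C_2$, then a small constant $c_0$. The constants $c,C$ do not depend on these three. Suppose that

$$\log N\le c_0\sqrt{\log(1/\tau)}.$$

We derive a contradiction for small $\tau$. Put $n=C_2N$, and take the $z_k$ from Lemma 7(a). The plan is to find $n$ nearly orthogonal increments that are, on average, predictable from one variable with $N$ values.

**Step 1: a range of scales with little entropy.** Let $\nu_k$ be the law of $z_k$, and let

$$\mathcal E_k(r)=-\mathbb E\log\nu_k([z_k-r,z_k+r]).$$

This is non-increasing in $r$ and lies in $[0,\log N]$.

Let $q=\lceil n/\gamma^4\rceil$. Let $s_0\in[\tau^{1/2},2\tau^{1/2}]$ be a multiple of $\tau$, and put $s_i=q^is_0$. Let $J$ be the last index with $s_J\le\tau^{1/4}$. For $c_0$ and $\tau$ small, $\log N/J\le\gamma$.

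By telescoping, there is $i<J$ such that $\mathcal E_k(r)-\mathcal E_k(R)$ has average at most $\gamma$ over $k$, where

$$s=s_i,\qquad r=\gamma\sqrt s,\qquad R=\gamma\sqrt{qs}\ge\sqrt{ns}/\gamma.$$

Call $z$ *good at time $k$* if $\nu_k([z-r,z+r])>\frac12\nu_k([z-R,z+R])$. Then

$$\mathbb P(z_k\text{ is not good})\le\frac{\mathcal E_k(r)-\mathcal E_k(R)}{\log2}.$$

Two good points within distance $R-r$ are within distance $2r$. Otherwise their small intervals would be disjoint, and each would have more mass than the other.

Let $k_j=k_0+js/\tau$ for $0\le j\le n$. Since $ns\le\tau^{1/4}$, at least half of the indices are admissible values of $k_0$. By averaging, we can choose $k_0$ so that the mean over $j$ of $\mathbb P(z_{k_j}\text{ is not good})$ is at most $3\gamma$.

**Step 2: the increments are predictable.** Let $\tilde z_j$ be a point that is good at time $k_j$ and lies within $R/3$ of $z_{k_0}$. If there is none, let $\tilde z_j=0$. This is a function of $z_{k_0}$.

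By Lemmas 6 and 7 and Markov's inequality,

$$\mathbb P(|z_{k_j}-z_{k_0}|>R/3)\le C\gamma^4,\qquad\mathbb P(|\bar H_{k_j}-z_{k_j}|>r)\le C\tau/\gamma^4.$$

If neither event occurs and $z_{k_j}$ is good, then $|\bar H_{k_j}-\tilde z_j|\le3r$.

Put $\sigma=\sqrt{\tau s}$ and, for $1\le j\le n$,

$$F_j=\sigma^{-1}\sin\big(\sqrt\tau\,(\bar H_{k_j}-\bar H_{k_{j-1}})\big).$$

Define $\tilde F_j$ in the same way from $\tilde z_j-\tilde z_{j-1}$. Then $|F_j-\tilde F_j|\le6\gamma$, except on events whose probabilities have mean at most $C\gamma$ over $j$.

**Step 3: the increments are nearly orthogonal.** Define $F_j^\circ$ from the true signal. Let $\mathcal M$ be the martingale part of $h(X_t)$. Since $\tau^{1/2}\le s\le\tau^{1/4}$,

$$F_j^\circ=s^{-1/2}(\mathcal M_{k_j\tau}-\mathcal M_{k_{j-1}\tau})+O(\tau^{1/8})\quad\text{in }L^4.$$

The leading terms are orthogonal and have bounded fourth moments. Their variances are at least $c$, because $\mathbb E[(\nabla h^\top a\nabla h)(X_t)]$ is continuous and positive on $[0,1]$.

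Products of the $F_j$ are trigonometric polynomials, so (7) applies. Passing from $F^\circ$ to $F$ changes second moments by at most $C\varepsilon/\sigma^2\le C\tau^2$. It changes fourth moments by at most $C\varepsilon/\sigma^4\le C$. Hence

$$\mathbb EF_j^2\ge c,\qquad\mathbb EF_j^4\le C,\qquad|\mathbb EF_jF_l|\le C\tau^{1/8}\quad(j\ne l).$$

Hölder's inequality gives $\mathbb E|F_j|\ge c$. Since $n\tau^{1/8}\le1$ for small $\tau$, the Gram matrix of the $F_j$ has norm at most $C$.

**Step 4: the contradiction.** Let $\Pi$ be the orthogonal projection on the functions of $z_{k_0}$, a space of dimension at most $N$. The Gram bound gives

$$\sum_{j=1}^n\|\Pi F_j\|_2^2\le CN.$$

On the other hand, $\operatorname{sign}\tilde F_j$ lies in this space and has norm at most one. Steps 2 and 3 and the Cauchy–Schwarz inequality give

$$\frac1n\sum_j\|\Pi F_j\|_2\ge\frac1n\sum_j\mathbb E[F_j\operatorname{sign}\tilde F_j]\ge c-C\sqrt\gamma.$$

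For $\gamma$ small, the last two displays imply $n\le CN$. This contradicts $n=C_2N$ once $C_2$ is large. Since $\tau<2\varepsilon^{1/4}$, the theorem follows. ∎
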